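# How much can be gained over the collapsed initialization? A sharp threshold for $r$-local unlabeled sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $r$-local unlabeled sensing, measurements of a $d\times m$ signal are shuffled inside $s$ known blocks. The collapsed initialization keeps only the block sums and, without noise, captures a fraction $s/d$ of the energy of the signal. We ask how much more can be extracted efficiently from what it discards. For Gaussian measurements, the answer depends on $\lambda=sm/d$. If $\lambda$ is polynomially small, estimators of polynomially large degree gain only a factor $1+o(1)$, whatever the block sizes. If $m$, $s$ and the block sizes grow and $\lambda<1/e$, the best gain of a low-degree polynomial tends to $T(\lambda)/\lambda<e$, where $T$ is the tree function. If $\lambda>1/e$, a polynomial-time initialization followed by one assignment step recovers the permutation exactly. The results extend to every constant noise level, with an explicit change in $\lambda$.

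## 1 Introduction

The $r$-local unlabeled sensing problem is to estimate $X^*\in\mathbb R^{d\times m}$ from $B\in\mathbb R^{n\times d}$ and
$$Y=\rho\,(P^*BX^*+W),\qquad \rho=(1+\sigma^2)^{-1/2}.\tag{1}$$
The entries of $B$ are i.i.d. $\mathcal N(0,1)$, those of $W$ are i.i.d. $\mathcal N(0,\sigma^2)$, and the known factor $\rho$ is a normalization. The unknown permutation $P^*=\mathrm{blkdiag}(P_1,\dots,P_s)$ has known block sizes $r_1,\dots,r_s$. The case $\sigma=0$ is called the exact problem. The model was proposed in [2], and it describes linked linear regression with blocking [4].

Summing the rows of each block removes $P^*$ and, in the exact problem, leaves $s$ equations $\widetilde BX^*=\widetilde Y$. Their minimum-norm solution is the *collapsed initialization* for alternating minimization (AltMin) [3]. Abbasi, Aeron and Tasissa [1] analyzed its error for $s<d$. It is the projection of $X^*$ on a random $s$-dimensional subspace, so its mean squared relative error is $1-s/d$.

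Collapsing keeps one row out of each block, however large the block is. It is therefore natural to ask whether $s/d$ is a property of this initialization or of the problem.

To make the question precise, let $X^*$ be uniform among matrices with orthonormal columns, and let $P^*$ be uniform among the block-diagonal permutations. Define
$$\mathcal E_D=1-\min_{f}\frac{\mathbb E\|f(B,Y)-X^*\|_F^2}{m}=\max_f\frac{(\mathbb E\langle f,X^*\rangle)^2}{m\,\mathbb E\|f\|_F^2},\tag{2}$$
where the entries of $f$ are polynomials of degree at most $D$. This is the largest fraction of the energy that a degree-$D$ initialization can capture. The answer is governed by
$$\lambda=\frac{\rho^4sm}{d}\qquad\text{and}\qquad T(\lambda)=\sum_{k\ge1}\frac{k^{k-1}}{k!}\lambda^k .$$

### 1.1 Contributions and outline

1. Theorem 4.1 shows that $\mathcal E_D=(1+o(1))\rho^2s/d$ when $sm/d\to0$, for degrees up to a power of $d/(sm)$. This holds for all block sizes and includes the single-view case $m=1$.

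2. Theorem 4.2 shows that, for $\lambda<1/e$, the ratio of $\mathcal E_D$ to $\rho^2s/d$ tends to $T(\lambda)/\lambda$, which lies between $1$ and $e$. The degree may be of order $\log^2 n$ when $m$, $s$ and the block sizes are polynomial in $n$. For $\lambda>1/e$ the ratio diverges.

3. Theorem 4.4 gives exact recovery in polynomial time for $\lambda>1/e$, when $m$, $s$ and the block sizes are at least $\log^3n$. In the exact problem with equal blocks and $n\ge d$, it covers every signal of rank $m$, with no assumption on the condition number. It needs $(1+\epsilon)d/(em)$ blocks, whereas solving the collapsed system needs $d$.

**Outline.** Section 2 reviews related work and background. Section 3 describes the algorithm, Section 4 gives the analysis, and Section 5 concludes. The longer proofs are in the appendices.

### 1.2 Notation

The rows of $B$ and $Y$ are $b_p^\top$ and $y_q^\top$. The row indices of block $i$ form the set $R_i$, and $r=\min_i r_i$. We write $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor and $\|\cdot\|$ for the operator norm. For set partitions, $|\pi|$ is the number of parts, and $\pi\le\xi$ means that $\pi$ refines $\xi$. The imaginary unit is $\mathrm i$. The letters $C,c$ denote positive constants.

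## 2 Related Work

### 2.1 Theory and algorithms

The exact problem has a unique solution for $X^*$ when $n\ge2d$ [5]. Lattice reduction solves it but tolerates almost no noise [6]. Among other efficient methods, LevSort [7] needs a signal of rank $d$, and the estimators of [8, 9] need many unshuffled rows. We know of no published guarantee of efficient recovery at constant noise for arbitrary $r$-local permutations with $s=o(d)$ and $m=o(d)$.

The closest algorithmic result is due to Niu, Schramm and Xu [10], who build on tree counting for graph matching [11]. They treat $s=1$ and $m=d$, and recover the permutation when $\rho^4$ exceeds Otter's constant $0.338\ldots$ We also use trees, evaluated by color coding [13]. Our trees have bounded size and their vertices are blocks, which allows $m/d\to0$. Sums of Hermite polynomials over a shuffled sample are used for single-view regression in [12].

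### 2.2 Low-degree estimation

Failure of polynomials of superlogarithmic degree is a standard form of evidence against efficient noise-tolerant algorithms. Li [14] proved such a bound for *detection* in (1) with one block and $D^4=o(d/m)$. Our bounds concern estimation and allow many blocks.

We adapt the cumulant method of Schramm and Wein [15]. Its Gaussian version relies on additive noise, which the exact problem lacks. Here the $d-m$ directions of $B$ that do not affect $Y$ serve as the noise. Cumulant bounds for random permutations, of the kind in Lemma A.1, are due to Féray [22] and to Even, Giraud and Verzelen [23].

A threshold $1/e$ also arises from message passing for planted cliques and submatrices [17, 18]. Sohn and Wein [16] proved the matching low-degree bound for submatrices. The exact low-degree error in rank-one matrix estimation is studied in [19, 20, 21].

### 2.3 Technical background

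**Wick ordering** [24]. For a polynomial $h$, put $:\!h(x)\!:\;=\mathbb E_g\,h(x+\mathrm ig)$, where $g$ is standard Gaussian. The inverse operation is $h\mapsto\mathbb E_g\,h(\cdot+g)$.

Wick's theorem computes the expectation of a product of Wick monomials in centered, jointly Gaussian vectors as a sum over pairings of their factors. A pair across two monomials contributes its covariance. A pair inside one monomial contributes its covariance minus the identity, which is zero for a standard vector.

Two perfect matchings of the same set decompose it into alternating *loops*. For a fixed matching of $2k+2$ points, summing over the second matching gives
$$\sum x^{\#\text{loops}}=x(x+2)\cdots(x+2k).\tag{3}$$
We also use that a quadratic Gaussian polynomial satisfies $\|h\|_{L^q}\le q\|h\|_{L^2}$ for $q\ge2$.

**Cumulants** [25]. The cumulants $\gamma$ of a set function $g$ with $g(\emptyset)=1$ are defined by $g(S)=\sum_\xi\prod_{v\in\xi}\gamma(v)$, the sum being over partitions of $S$. Equivalently,
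$$\gamma(S)=\sum_\theta(-1)^{|\theta|-1}(|\theta|-1)!\prod_{v\in\theta}g(v).\tag{4}$$
Suppose that $S$ is divided into groups, and that $\theta$ in (4) is restricted to partitions that split no group. The Leonov–Shiryaev formula says that the result is $\sum_\xi\prod_{v\in\xi}\gamma(v)$, summed over the partitions $\xi$ that connect all the groups.

**The tree function.** There are $k^{k-1}$ rooted trees on $k$ labeled vertices. For $\lambda\le1/e$, $T(\lambda)$ is the solution in $[0,1]$ of $T=\lambda e^T$. For $\lambda>1/e$ the series diverges.

## 3 Algorithm

For a set $I$ of blocks and $d\times m$ matrices $V_1,\dots,V_j$, define
$$\Phi_I(V_1,\dots,V_j)=\frac{\rho^2}{d}\sum_{i\in I}\frac1{r_i}\sum_{p,q\in R_i}:\!b_py_q^\top\prod_{t=1}^j b_p^\top V_ty_q\!:\,.\tag{5}$$
The Wick ordering acts on $b_p$ and $y_q$. Shuffling inside blocks does not change (5). For $j=0$ it is a weighted form of $\widetilde B^\top\widetilde Y$, the polynomial counterpart of the collapsed initialization. For $j\ge1$ it uses the block moments of order $j+1$.

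Divide the available blocks into $L$ color classes of equal size, discarding any remainder. Let $\tau$ be a rooted tree whose vertex set is a subset of the colors. Let $\tau_1,\dots,\tau_j$ be the subtrees below its root, and let $I$ be the color class of the root. Define recursively
$$V_\tau=\Phi_I(V_{\tau_1},\dots,V_{\tau_j}),\qquad V^{\rm tree}=\sum_\tau V_\tau .\tag{6}$$
The *tree initialization* $V^{\rm tree}$ has degree less than $4L$.

**Algorithm 1** (parameters $J$ and $L$). Divide the blocks into groups $\mathcal G_1,\dots,\mathcal G_J$ whose sizes differ by at most one, with indices taken modulo $J$. For each $j\in[J]$:

1. If $X^{*\top}X^*$ is unknown (exact problem only), use $Y\widehat\Sigma^{-1/2}$ in place of $Y$ in steps 2–4. Here $\widehat\Sigma$ is the average of $y_qy_q^\top$ over the rows of $\mathcal G_{j+2}$.
2. Compute $V=V^{\rm tree}$ from the blocks outside $\mathcal G_j\cup\mathcal G_{j+1}\cup\mathcal G_{j+2}$.
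3. For $t=1,\dots,t_*=\lceil\log_2\log_2\log^3n\rceil$, set $V\leftarrow\Phi_{I_t}(V,V)$. The sets $I_t\subset\mathcal G_{j+1}$ are disjoint, with $|I_t|=\lfloor2^{-t}|\mathcal G_{j+1}|\rfloor$.
4. For each $i\in\mathcal G_j$, set $\widehat P_i=\arg\max_P\langle Y_i,PB_iV\rangle$, where $Y_i$ and $B_i$ consist of the rows in $R_i$.

Return $\widehat P$ and $\widehat X=\rho^{-1}B^\dagger\widehat P^\top Y$.

Step 4 and the output form one iteration of AltMin. For fixed $J$ and $L$, each summand in (5) expands into a bounded number of matrix products. The algorithm therefore uses $C(J,L)(nd)^{C}$ arithmetic operations, with an absolute exponent.

## 4 Initialization analysis

### 4.1 Analysis below the threshold

The first theorem says that, when $sm$ is much smaller than $d$, collapsing loses almost nothing that a low-degree polynomial could use.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $\sigma\ge0$, all block sizes, and every $D\ge2$ with $D^Csm\le d$,*
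$$\left|\frac{\mathcal E_D}{\rho^2s/d}-1\right|\le D^C\,\frac{sm}{d}.$$

When $sm$ is comparable to $d$, the higher block moments contribute. The next theorem determines how much.

**Theorem 4.2.** *Fix $\sigma\ge0$. Let $m,r,s,D\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$, with*
$$D\le10^{-4}\log^2\min(r,s)\qquad\text{and}\qquad D\le m^{1/39}.$$
*If $\lambda_0<1/e$, then*
$$\frac{\mathcal E_D}{\rho^2s/d}\longrightarrow\frac{T(\lambda_0)}{\lambda_0}=e^{T(\lambda_0)}<e .$$
*If $\lambda_0>1/e$, the ratio tends to infinity.*

The upper bounds start from the following lemma, which reduces them to cumulants. These are bounded in Appendix A, and the proofs are completed in Appendix B.

Put $Q=P^{*\top}$ and $A^\circ=\rho Q(Y+\mathrm iG)$, where $G$ is an independent standard Gaussian matrix. Let $H=\{0,1,\dots,2k\}$. We call $0$ the *root* and the pairs $\{2t-1,2t\}$ *edges*. For $p\in[n]^H$ and $\nu\in[m]$, define the real tensor
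$$\kappa_k(p,\nu)=\mathrm{cum}\Big(A^\circ_{p_0\nu},\,(A^\circ A^{\circ\top})_{p_1p_2},\dots,(A^\circ A^{\circ\top})_{p_{2k-1}p_{2k}}\,\Big|\,Y\Big).$$

**Lemma 4.3.** *If $d'=d-m\ge D^2$, then*
$$m\,\mathcal E_D\le\Big(1+\frac{D^2}{d'}\Big)\sum_{2k+1\le D}\frac{\mathbb E\|\kappa_k\|_F^2}{2^kk!\,d'^{\,k+1}} .$$

*Proof.* Averaging $Of(BO,Y)$ over orthogonal $O$ does not increase the risk. We may therefore assume $f(BO,Y)=O^\top f(B,Y)$. Wick ordering and its inverse preserve this property. The first fundamental theorem for the orthogonal group [26] states that invariant polynomials are polynomials in inner products. It gives
$$f=\;:\!B^\top F(BB^\top)\!:\,,$$
with Wick ordering in $B$. Here $F$ is an $n\times m$ matrix of polynomials of degree at most $(D-1)/2$, with coefficients that depend on $Y$.

The risk of such an $f$ does not depend on $X^*$, so take $X^*=[I_m;0]$. Then $B=[A,Z]$ with $A=\rho QY+\sqrt{1-\rho^2}\,W'$. The matrices $Q,Y,W',Z$ are independent, and the last three are standard Gaussian. Given $Y$, the matrices $A+\mathrm iG$ and $A^\circ$ have the same polynomial moments, because $(1-\rho^2)-1=-\rho^2$.

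For symmetric $K$, write
$$\mathbb E\big[F(K+A^\circ A^{\circ\top})\,\big|\,Y\big]=\sum_k\Gamma_k[K^{\otimes k}].$$
The tensor $\Gamma_k$ has the same indices as $\kappa_k$, and we take it invariant under permuting and flipping edges.

For any random variables with finite moments,
$$\mathbb E\Big[x\prod_tK_t\Big]=\sum_S\mathrm{cum}\big(x,(K_t)_{t\in S}\big)\,\mathbb E\prod_{t\notin S}K_t.$$
Averaging a Wick polynomial over $Z$ evaluates the underlying polynomial at $Z=0$. Hence
$$\mathbb E[\langle f,X^*\rangle\mid Y]=\mathbb E\big[\langle A^\circ,F(A^\circ A^{\circ\top})\rangle\,\big|\,Y\big]=\sum_k\langle\kappa_k,\Gamma_k\rangle.\tag{7}$$

The last $d'$ rows of $f$ have conditional mean $\sum_k:\!Z^\top\Gamma_k[(ZZ^\top)^{\otimes k}]\!:$ given $(Z,Y)$. These terms are orthogonal. By Wick's theorem, the $k$-th has mean square, given $Y$,
$$\sum_{\phi\in\mathrm{Sym}(H)}d'^{\,\#\text{loops}(\phi)}\langle\Gamma_k,\Gamma_k\circ\phi\rangle .$$
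Here $\phi$ pairs two copies of $H$, and the loops are formed with the edges of both copies and one edge joining the roots.

The $2^kk!$ permutations that preserve the edges have $k+1$ loops and fix $\Gamma_k$. By (3), the coefficients of all $\phi$ sum to at most $2^kk!\,d'^{\,k+1}e^{k(k+1)/d'}$. Jensen's inequality now gives
$$\mathbb E\|f\|_F^2\ge\big(2-e^{D^2/(4d')}\big)\sum_k2^kk!\,d'^{\,k+1}\,\mathbb E\|\Gamma_k\|_F^2 .$$
Applying the Cauchy–Schwarz inequality to (7) completes the proof. ∎

### 4.2 Analysis above the threshold

Above $1/e$, the divergence in Theorem 4.2 can be turned into exact recovery. In the next theorem $X^*$ and $P^*$ are fixed.

**Theorem 4.4.** *Fix $\sigma\ge0$, $\delta>0$ and $\lambda_0>1/e$. There are constants $J,L$ with the following property. Let $n\to\infty$ with $\lambda\to\lambda_0$ and $\min(m,r,s)\ge\log^3n$. Assume one of the following:*

*(a) $X^*$ has orthonormal columns.*

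*(b) $\sigma=0$, the blocks have equal size, $n\ge d$, and $X^*$ is any $d\times m$ matrix of rank $m$.*

*Then Algorithm 1 returns $\widehat P=P^*$ with probability at least $1-\delta$ for large $n$. In case (b) it also returns $\widehat X=X^*$.*

The constant $1/e$ comes entirely from step 2, which we analyze now. Steps 3 and 4 are treated in Appendix C. After step 1, case (b) reduces to the setting
$$\rho=1,\quad r_i=r,\quad X^{*\top}X^*=\Sigma=I+E,\quad\|E\|\to0,\quad r\|E\|^2=O(m/s).\tag{8}$$

**Lemma 4.5.** *Fix $L$ and $\sigma$, and let $m,r,s\to\infty$ with $\lambda\to\lambda_0\in(0,\infty)$. Assume $X^{*\top}X^*=I$ or (8). If $V^{\rm tree}$ is built from the $s$ blocks, then*
$$\rho\langle V^{\rm tree},X^*\rangle\to u_L\ \text{ in mean square},\qquad\mathbb E\|V^{\rm tree}\|_F^2\to u_L,$$
*where $u_L=\sum_{k=1}^L\binom Lkk^{k-1}(\lambda_0/L)^k$. Moreover, $u_L\uparrow T(\lambda_0)$ as $L\to\infty$.*

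*Proof.* The last claim is monotone convergence. Let $\tau,\tau'$ have $k,k'$ vertices. It suffices to show
$$\rho\,\mathbb E\langle V_\tau,X^*\rangle\to(\lambda_0/L)^k,\qquad\mathrm{Var}\langle V_\tau,X^*\rangle\to0,\qquad\mathbb E\langle V_\tau,V_{\tau'}\rangle\to\mathbf 1_{\tau=\tau'}(\lambda_0/L)^k .$$
We may take $P^*=I$. Assume first that $X^{*\top}X^*=I$.

*Diagrams.* The matrix $V_\tau$ is $(\rho^2/d)^k$ times a sum over choices of one block for each vertex. A vertex with $j-1$ children and block $i$ carries the two tensors
$$r_i^{-1/2}\sum_{p\in R_i}:\!b_p^{\otimes j}\!:\qquad\text{and}\qquad r_i^{-1/2}\sum_{q\in R_i}:\!y_q^{\otimes j}\!:\,.$$
Each edge of $\tau$ gives two *tree edges*, one contracting two $b$-legs and one contracting two $y$-legs. The two legs left at the root are contracted by *closing edges*. In $\langle V_\tau,X^*\rangle$, one closing edge joins them through $X^*$. In $\langle V_\tau,V_{\tau'}\rangle$, two closing edges join them to the root legs of $\tau'$.

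Wick's theorem pairs legs of different tensors in the same block. The pairs and the edges form $\Lambda$ loops. Let $\Lambda_b$ of them contain only $b$-legs. Each of these has value $d$, and every other loop has value $m$ times a power of $\rho$. A loop without a closing edge has at least two tree edges, since a tree edge joins different blocks.

In a second moment, call a vertex *shared* if it belongs to both trees and receives the same block in both. The row sums at a block give the factor $r_i^{\,\#\text{clusters}-\#\text{tensors}/2}$, where a cluster is a set of tensors connected by pairs. This factor is $1/r_i$ if the four tensors of a shared vertex form one cluster, and $1$ otherwise.

With $\ell$ shared vertices there are $O(s^{k+k'-\ell})$ choices of blocks. Since $d\asymp sm$, each of the boundedly many diagrams contributes
$$O\big(s^{\Lambda_b-\ell}\,m^{\Lambda-k-k'}\big)\times(\text{row factors}).\tag{9}$$
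There are $2(k+k'-2)$ tree edges and two closing edges, so $\Lambda\le k+k'$. At an unshared vertex every $b$-leg is paired with a $y$-leg. The $b$-loops therefore visit only shared vertices, and for $\ell\ge1$ they use at most $2(\ell-1)$ tree edges.

*Mean.* There are at most $k$ loops. Equality holds only when each $b$-leg is paired with the corresponding $y$-leg. That diagram has value $\rho^{2k-1}m^k$, which gives the first limit.

*Variance.* Choices with $\ell=0$ have zero covariance. For $\ell\ge1$, no $b$-loop contains a closing edge, so $\Lambda_b\le\ell-1$ and (9) is $O(1/s)$. The corresponding products of means also sum to $O(1/s)$.

*Inner product.* Here $\Lambda_b\le\ell$. A diagram survives in the limit only if $\Lambda=k+k'$, $\Lambda_b=\ell$, and all row factors equal $1$.

The first equality forces each closing edge to be a loop by itself and all other loops to have length two. In particular, the roots coincide and are shared. The second forces the shared vertices to span a subtree of each tree, with all its $b$-edges in $b$-loops. Thus every shared vertex has a $b$–$b$ pair.

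Suppose a shared vertex $v$ has an unshared neighbor. The $b$-edge between them forms a loop with a $y$-edge, so $v$ also has a $b$–$y$ pair. Its four tensors then form one cluster, which is excluded. Hence all vertices are shared and $\tau=\tau'$. The pairing is then unique and has value $d^km^k$. This gives the third limit.

*The setting (8).* Pairs inside a $y$-tensor are now allowed, with weight $E$. Diagrams without such pairs change by a factor $1+o(1)$. Consider a diagram with $w\ge1$ such pairs, and cut its loops into maximal runs of edges joined by these pairs.

A run never backtracks, so it does not close up, and it contains at most one closing edge. A loop without closing edges has at least two runs, since the ends of a run lie in different blocks. The number of tree edges is therefore at least $w$ plus twice the number of loops without closing edges. This lowers the bound on $\Lambda$ by $w/2$. The bounds on $\Lambda_b$ are unchanged.

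A row factor exceeds $1$ only if both $y$-tensors of a shared vertex are entirely self-paired, and it then equals $r$. The row factors thus multiply to at most $r^{w/2}$. The diagram contributes $O\big((r\|E\|^2/m)^{w/2}\big)=o(1)$. ∎

## 5 Conclusion

Below $\lambda=1/e$, low-degree polynomials capture less than $e$ times the energy obtained from the block sums. Above it, the permutation can be recovered exactly in polynomial time. The threshold does not depend on the block sizes once they are large.

The impossibility results concern polynomial estimators. They do not cover lattice reduction or the assignment step of AltMin. The algorithmic result is asymptotic, and its constants are large. It remains open whether Theorem 4.2 extends to polynomially large degree, what the threshold is for fixed $m$, and whether AltMin started from the collapsed initialization reaches $1/e$.

## Appendix A. A bound on the cumulants

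We expand $\mathbb E\|\kappa_k\|_F^2$ over connected multigraphs whose vertices are blocks. Appendix B then shows that only trees matter.

Call $x=(p,q)\in[n]^2$ a *cell*. Let $\mu(x_1,\dots,x_u)=\mathbb E\prod_tQ_{x_t}$ if the cells are distinct, and $\mu=0$ otherwise. Let $\psi(x_1,\dots,x_u)$ be the cumulant of the set function $S\mapsto\mu((x_t)_{t\in S})$. Since $\mu$ factorizes over blocks, $\psi$ vanishes unless all the cells lie in one $R_i\times R_i$.

**Lemma A.1.** *View $x_1,\dots,x_u\in R_i\times R_i$ as the edges of a bipartite multigraph with $\varkappa$ components and no isolated vertices. Then*
$$|\psi(x_1,\dots,x_u)|\le(2u)^{5u}\,r_i^{\,1-u-\varkappa}.$$

*Proof.* The coefficients in (4) have absolute sum at most $u^u$. Thus $|\psi|\le u^u$, which suffices when $r_i<2u^2$.

Let $r_i\ge2u^2$. Say that two cells *conflict* if they share a row or a column, and let $\chi(S)$ indicate that $S$ has no conflict. Then $\psi=r_i^{-u}\Psi(1/r_i)$, where $\Psi(z)$ is the cumulant of
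$$S\mapsto\chi(S)e^{h(|S|)},\qquad h(j)=-\sum_{0\le t<j}\log(1-tz).$$
On $|z|\le1/(2u^2)$ we have $|\Psi|\le2u^u$.

The coefficient of $z^l$ in $h(j)$ is a polynomial of degree $l+1$ in $j$. So the $t$-th finite difference of $h$ at $0$ is $O(z^{t-1})$. Newton's formula then gives
$$e^{h(|S|)}=\prod_{S'\subset S,\ |S'|\ge2}(1+\epsilon_{S'}),\qquad\epsilon_{S'}=O(z^{|S'|-1}).$$
Also, $\chi(S)$ is the product of $1+(-1)$ over the conflicting pairs in $S$.

Expand both products. The cumulant retains exactly those families of sets $S'$ and conflicting pairs that connect $[u]$. Joining the $\varkappa$ components requires $\sum(|S'|-1)\ge\varkappa-1$, so $\Psi(z)=O(z^{\varkappa-1})$. The Schwarz lemma gives $|\Psi(1/r_i)|\le2u^u(2u^2/r_i)^{\varkappa-1}$, and the claim follows. ∎

A partition of $H$ defines a multigraph whose vertices are its parts and whose edges are those of $H$. Call the partition *connected* if this multigraph is connected. It then has at most $k+1$ parts.

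Let $H'$ be a copy of $H$, and join $0$ to $0'$ by a closing edge. Given a partition $\beta$ of $H$, call a perfect matching $\omega$ of $H\sqcup H'$ *admissible* if each pair lies in $v\cup v'$ for some $v\in\beta$, and no pair is an edge of $H$ or $H'$. Let $\Lambda(\omega)$ be the number of loops formed by $\omega$ and the edges, including the closing edge. Every loop without the closing edge has at least two edges, so $\Lambda(\omega)\le k+1$.

For $v\subset H$ or $v\subset H'$, and a partition $\pi$ of $v$ into $u$ parts, put
$$\zeta(v,\pi)=\begin{cases}1,&u=1,\\ 4^{14},&u=2\text{ and }\omega(v)=v,\\ (2u)^{7u}r^{-(u-1)/6},&\text{otherwise.}\end{cases}$$
Define
$$S(\beta,\omega)=\sum_{\xi\le\beta\text{ connected}}\ \sum_{\pi\le\xi}\ \prod_{v\in\xi}\zeta(v,\pi|_v),$$
and define $S'(\beta,\omega)$ in the same way on $H'$.

**Lemma A.2.**
$$\mathbb E\|\kappa_k\|_F^2\le\rho^{4k+2}\sum_{\beta\text{ connected}}s^{|\beta|}\sum_{\omega\text{ admissible}}m^{\Lambda(\omega)}\,S(\beta,\omega)\,S'(\beta,\omega).$$

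*Proof.* **Wick expansion.** For $v\subset H$,
$$\mathbb E\Big[\prod_{h\in v}A^\circ_{p_h\nu_h}\,\Big|\,Y\Big]=\rho^{|v|}\sum_{q\in[n]^v}\mathbb E\Big[\prod_{h\in v}Q_{p_hq_h}\Big]:\!\prod_{h\in v}Y_{q_h\nu_h}\!:\,.$$
Insert this in (4), square, and apply Wick's theorem to $Y$. The column indices give a factor $m$ per loop, so
$$\mathbb E\|\kappa_k\|_F^2=\rho^{4k+2}\sum_\omega m^{\Lambda(\omega)}\sum_{p,q}K_\omega(p,q)K'_\omega(p,q).\tag{10}$$
Here $\omega$ ranges over all perfect matchings of $H\sqcup H'$, and the indices satisfy $p_{h'}=p_h$ and $q_{\omega(h)}=q_h$. The factor $K_\omega$ is the sum (4) over partitions of $H$ that split no edge, for the set function
$$g(v)=\mathbf 1\{v\text{ contains no pair of }\omega\}\ \mathbb E\prod_{h\in v}Q_{p_hq_h}.$$
The factor $K'_\omega$ is its analogue on $H'$. If a pair of $\omega$ is an edge, one of these factors is zero.

**Connected partitions.** For a partition $\pi$ of $v$, let $\mathbf 1_\pi$ indicate that the cell $(p_h,q_h)$ is constant on each part and that no part contains a pair of $\omega$. Let $x_\pi$ list the cells of the parts. Then
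$$g(v)=\sum_\pi\mathbf 1_\pi\,\mu(x_\pi).$$
Indeed, only the partition into equal cells can contribute. When $\mu\neq0$, equal values of $q$ force equal cells, so any pair of $\omega$ inside $v$ lies inside a part.

Expanding $\mu$ in its cumulants shows that the cumulants of $g$ are $\sum_\pi\mathbf 1_\pi\psi(x_\pi)$. By the Leonov–Shiryaev formula,
$$K_\omega=\sum_{\xi\text{ connected}}\ \sum_{\pi\le\xi}\ \prod_{v\in\xi}\mathbf 1_{\pi|_v}\,\psi(x_{\pi|_v}).$$
Let $\beta$ group the elements $h\in H$ according to the block containing $p_h$. A nonzero term in (10) has $\xi,\xi'\le\beta$ and $\omega$ admissible. In particular, $\beta$ is connected. There are at most $s^{|\beta|}$ choices for its blocks.

**Row sums.** Fix these blocks and $\omega,\xi,\xi',\pi,\pi'$. For a part $v$ of $\xi$ or $\xi'$, sum its factor over the $q$-indices of the pairs of $\omega$ inside $v$, and call the resulting tensor $t_v$. Every remaining index occurs in exactly two different tensors. Repeated use of Cauchy–Schwarz bounds the sum over $p,q$ by $\prod_v\|t_v\|_F$. It remains to prove $\|t_v\|_F\le\zeta(v,\pi|_v)$.

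Let $v$ lie in block $i$ and have $u$ cells. If $u=1$, then $t_v$ has at most $r_i^2$ nonzero entries, each equal to $1/r_i$.

If $u\ge2$, split $t_v$ according to the pattern of equalities among the $p$-values and among the $q$-values of the cells. There are at most $u^{2u}$ patterns. Consider one with $a$ distinct $p$-values, $b$ distinct $q$-values and $\varkappa$ components, so that $a+b\le u+\varkappa$.

Let $b_0$ of the $q$-values occur only at elements paired inside $v$. Each of them belongs to at least two cells, because of $\mathbf 1_\pi$. Hence $b_0\le u/2$. The pattern has at most $r_i^{a+b-b_0}$ nonzero entries, each a sum of at most $r_i^{b_0}$ values of $\psi$. By Lemma A.1, its norm is at most
$$(2u)^{5u}r_i^{(a+b+b_0)/2+1-u-\varkappa}\le(2u)^{5u}r_i^{(b_0-u+1)/2}.$$
The last exponent is at most $-(u-1)/6$, unless $u=2$ and $b_0=1$. In that case it is $0$, and $\omega(v)=v$. ∎

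## Appendix B. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The rows of $\kappa_0$ are $\rho$ times the block means of $Y$, so $\mathbb E\|\kappa_0\|_F^2=\rho^2sm$.

For $k\ge1$, the number of tuples $(\beta,\omega,\xi,\xi',\pi,\pi')$ in Lemma A.2 is at most $(2D)^{6(2k+1)}$. Each product of weights is at most $(2D)^{14(2k+1)}$. Therefore
$$\mathbb E\|\kappa_k\|_F^2\le\rho^2(sm)^{k+1}D^{120k},$$
and Lemma 4.3 gives
$$\mathcal E_D\le\Big(1+\frac{D^2}{d'}\Big)\frac{\rho^2s}{d'}\sum_{k\ge0}\Big(\frac{D^{120}sm}{d'}\Big)^k .$$
This is the required upper bound for a suitable $C$.

For the lower bound, take $f=\sum_ir_i^{-1}\tilde b_i\tilde y_i^\top$, where $\tilde b_i$ and $\tilde y_i$ are the block sums. Then $\mathbb E\langle f,X^*\rangle=\rho sm$ and $\mathbb E\|f\|_F^2=sm(d+\rho^2(s+1))$. By (2), $\mathcal E_2\ge\rho^2s/(d+2s)$. ∎

*Proof of Theorem 4.2.* The ratio in the theorem equals $\rho^2m\mathcal E_D/\lambda$. By (2) and Lemma 4.5, $\liminf\rho^2m\mathcal E_D\ge u_L$ for every $L$. This proves the claim for $\lambda_0>1/e$. For $\lambda_0<1/e$, it remains to show $\limsup\rho^2m\mathcal E_D\le T(\lambda_0)$.

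Put $N=\min(r,s)$ and $\eta=N^{-1/7}$. Fix $k$ with $2k+1\le D$ and a connected $\beta$. Let $g=k+1-|\beta|$ be the number of its edges outside a spanning tree.

**Step 1: the matchings $\omega$.** Let $\Delta=k+1-\Lambda(\omega)$. Call $h\in H$ *straight* if $\omega(h)=h'$, and let $z$ be the number of elements of $H$ that are not straight. We claim that
$$z\le13\Delta+4g.\tag{11}$$

Suppose the loop through the closing edge contains $l_0$ other edges, and the remaining loops have $l_1,l_2,\dots\ge2$ edges. Counting edges gives $2\Delta=l_0+\sum_{t\ge1}(l_t-2)$. So at most $6\Delta$ edges of $H$ lie in the closing loop or in loops of length at least three.

At most $2g$ edges are self-loops or have a parallel edge in the multigraph of $\beta$. Every edge outside these two sets forms a loop with its own copy, and both its ends are straight. Finally, the root is straight if $\Delta=0$. This proves (11).

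Since $m\ge D^{39}$, (11) gives $m^{-\Delta}\le D^{12g-3z}$. At most $(2D^2)^z$ matchings have a given value of $z$. Hence, for any constant $C_1$,
$$\sum_\omega m^{\Lambda(\omega)}C_1^{2z}\le(1+O(1/D))\,m^{k+1}D^{12g}.\tag{12}$$

**Step 2: the partitions $\xi$ and $\pi$.** For large $N$ we have $\zeta(v,\pi)\le\eta^{|\pi|-1}$, except when $|\pi|=2$ and $\omega(v)=v$. In that case no element of $v$ is straight, and there are at most $2^{|v|}$ such $\pi$. These exceptions therefore cost a total factor of at most $C_1^z$ in $S(\beta,\omega)$, for an absolute constant $C_1$.

A connected $\xi\le\beta$ has $|\xi|-|\beta|\le g$, so $s^{-g/3}\le\eta^{|\xi|-|\beta|}$. It follows that
$$s^{-g/3}S(\beta,\omega)\le C_1^z\sum_{\pi\le\xi\le\beta}\eta^{|\pi|-|\beta|}\le C_1^z\prod_{v\in\beta}w_{|v|},\qquad w_j=\sum_{u=1}^Du^j\eta^{u-1}.$$
The last step uses that a set of size $j$ has at most $u^j/u!$ partitions into $u$ parts, each with at most $u!$ coarsenings. The same bound holds for $S'$. Lemma A.2 and (12) now give, uniformly in $k$,
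$$\mathbb E\|\kappa_k\|_F^2\le(1+o(1))\,\rho^{4k+2}(sm)^{k+1}\sum_{\beta\text{ connected}}\big(D^{12}s^{-1/3}\big)^g\prod_{v\in\beta}w_{|v|}^2 .\tag{13}$$

**Step 3: reduction to trees.** Let $t=|\beta|$, so that $k=t-1+g$. Labeling the parts of $\beta$ gives $t!$ maps $H\to[t]$. Each such map can be built by three choices:

- a rooted tree $\tau$ on $[t]$, whose root is the image of $0$;
- an assignment of distinct oriented edges of $H$ to the edges of $\tau$, in at most $2^kk!$ ways;
- the images of the other $2g$ elements of $H$, in at most $D^{2g}$ ways.

Since $w_{j+1}\le Dw_j$, these last elements increase the product in (13) by a factor of at most $D^{4g}$. Put $\lambda'=\rho^4sm/d'$, which tends to $\lambda_0$. Lemma 4.3 yields
$$\rho^2m\,\mathcal E_D\le(1+o(1))\,U\sum_{g\ge0}\big(\lambda'D^{18}s^{-1/3}\big)^g=(1+o(1))\,U,$$
where
$$U=\sum_{t\ge1}\frac{\lambda'^{\,t}}{t!}\sum_\tau\prod_{v\in[t]}w^2_{1+\mathrm{ch}(v)} .$$
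Here $\mathrm{ch}(v)$ is the number of children of $v$, and $\tau$ ranges over rooted trees on $[t]$ with all $\mathrm{ch}(v)<D$.

Decomposing a tree at its root shows that $U$ is the increasing limit of the sequence
$$U_0=0,\qquad U_{l+1}=\lambda'\varphi(U_l),\qquad\varphi(x)=\sum_{j=1}^D\frac{w_j^2\,x^{j-1}}{(j-1)!}.$$

**Step 4: the fixed point.** For fixed $j$, $w_j\to1$. Put $\ell_N=(\log N)/14$. Then
$$w_j\le2\max_{u\ge1}u^je^{-\ell_N(u-1)}\le2\max(1,j/\ell_N)^j.$$
The bound on $D$ gives $ej/\ell_N^2\le1/2$ for $j\le D$, so
$$\frac{w_j^2}{(j-1)!}\le\frac4{(j-1)!}+4j\,2^{-j}.$$
By dominated convergence, $\varphi(x)\to e^x$ for $x\in[0,1]$.

Fix $x\in(T(\lambda_0),1]$. Then $\lambda_0e^x<x$, so eventually $\lambda'\varphi(x)\le x$. By induction $U_l\le x$ for all $l$, and hence $U\le x$. Letting $x\downarrow T(\lambda_0)$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.4

Take $P^*=I$, and measure progress by $a(V)=\rho\langle V,X^*\rangle/\|V\|_F$. The tree initialization makes $a(V)$ a large constant. Each round of step 3 roughly squares it, and step 4 succeeds once $a(V)\gg\log n$. Constants in this appendix may depend on $\sigma$.

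**Lemma C.1.** *Assume $X^{*\top}X^*=I$ or (8), with $m$ large. Let $V$ be fixed with $a=a(V)\ge2$, let $|I|=s'$, and let $0<\epsilon<1$. With probability at least $1-\epsilon-C/s'$, the matrix $V^+=\Phi_I(V,V)$ satisfies $a(V^+)>0$ and*
$$a(V^+)^2\ge c\,\epsilon\,\min\Big\{m,\ \frac{s'm}{d}a^4,\ \frac{s'm}{d}r\Big\}.$$

*Proof.* Normalize $\|V\|_F=1$. The summand of (5) is
$$h(b,y)=\mathbb E_{g,g'}\big[b^\circ y^{\circ\top}(b^{\circ\top}Vy^\circ)^2\big],\qquad b^\circ=b+\mathrm ig,\quad y^\circ=y+\mathrm ig'.$$
Let $h_1=h(b_p,y_p)$, and let $h_0=h(b_p,y_q)$ for some $p\ne q$. Put $M=\rho V^\top X^*$ and $\Sigma=X^{*\top}X^*$. Then $\operatorname{tr}M=a$ and $\|M\|_F\le1+o(1)$. Wick's theorem gives
$$\mathbb E\langle h_1,X^*\rangle=\rho\big[(a^2+\operatorname{tr}M^2)\operatorname{tr}\Sigma+2a\operatorname{tr}(\Sigma M)+2\operatorname{tr}(\Sigma M^2)\big]\ge\rho ma^2/2 .$$

For any matrix $V'$, the form $b^{\circ\top}V'y^\circ$ has variance $O(\|V'\|_F^2)$. Its mean is $\rho\langle V',X^*\rangle$ for a matched pair and $0$ otherwise. The inequalities of Jensen and Hölder, with the moment bound for quadratics, then give
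$$\mathbb E\|h_0\|_F^2\le Cdm,\qquad\mathbb E\|h_1\|_F^2\le Cdma^4,\qquad\mathbb E\langle h_j,X^*\rangle^2\le Cm^2a^4\quad(j=0,1).$$
Testing $\mathbb Eh_1$ against matrices $V'$ of unit norm gives $\|\mathbb Eh_1\|_F^2\le Cma^4$.

The function $h$ is odd in each argument. Two off-diagonal terms $h(b_p,y_q)$ and $h(b_{p'},y_{q'})$ are therefore centered, and they are orthogonal unless $\{p,q\}=\{p',q'\}$. For $\bar V=(d/\rho^2)V^+$, this gives
$$\mathbb E\langle\bar V,X^*\rangle\ge\frac{\rho s'ma^2}2,\qquad\mathrm{Var}\langle\bar V,X^*\rangle\le Cs'm^2a^4,$$
$$\mathbb E\|\bar V\|_F^2\le C\big(s'^2ma^4+s'dm+s'dma^4/r\big).$$
The inequalities of Chebyshev and Markov finish the proof. ∎

*Proof of Theorem 4.4.* Choose $J$ with $(1-3/J)\lambda_0>1/e$, and put $\epsilon=\delta/(3J)$. Fix $j\in[J]$. The steps of the algorithm, and the rounds within step 3, use disjoint sets of blocks. We may therefore condition on the earlier ones each time.

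**Step 1.** This step is used only in case (b). It replaces $X^*$ by $X^*\widehat\Sigma^{-1/2}$. The Gram matrix of the new signal has the eigenvalues of the inverse of a standard Gaussian sample covariance, in dimension $m$ with $\Theta(n)$ samples. It thus equals $I+E$ with $\|E\|=O(\sqrt{m/n})$, with probability at least $1-2e^{-m}$ [27, Theorem 4.6.1]. Since $n=rs\ge d$ and $m/d\to0$, (8) holds.

**Step 2.** Apply Lemma 4.5 with $(1-3/J)\lambda_0$ in place of $\lambda_0$. With probability at least $1-\epsilon-o(1)$,
$$\rho\langle V,X^*\rangle\ge u_L/2\qquad\text{and}\qquad\|V\|_F^2\le2u_L/\epsilon .$$
Then $a_0=a(V)$ is positive and $a_0^2\ge\epsilon u_L/8$. Since $u_L\to\infty$, this exceeds any prescribed constant for a suitable $L$.

**Step 3.** Let $a_t$ be the value of $a(V)$ after round $t$. Apply Lemma C.1 in that round with failure parameter $2^{-t}\epsilon$. As long as $a_{t-1}\ge2$, it gives
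$$a_t^2\ge c_04^{-t}\min\{\log^3n,\ a_{t-1}^4\},$$
where $c_0\in(0,1]$ does not depend on $L$. The total failure probability is at most $\epsilon+O(2^{t_*}/s)=\epsilon+o(1)$.

The numbers $v_t=c_04^{-t-2}a_t^2$ satisfy
$$v_t\ge\min\{v_{t-1}^2,\ c_0^216^{-t-1}\log^3n\}.$$
Since $2^{t_*}=O(\log\log n)$, the second term exceeds $\log^{5/2}n$ for all $t\le t_*$ and large $n$. Choose $L$ so that $v_0\ge2$. By induction, $a_t\ge2$ and $v_t\ge\min\{2^{2^t},\log^{5/2}n\}$. In particular, $a_{t_*}\ge\log^{5/4}n$.

**Step 4.** Normalize $\|V\|_F=1$. For rows in $\mathcal G_j$, the score $b_p^\top Vy_q$ is a quadratic Gaussian polynomial with mean $a_{t_*}\mathbf 1_{p=q}$ and bounded variance. With probability $1-o(1)$, all these scores lie within $C\log n$ of their means. Every row then scores strictly highest with its true partner, so the assignment is correct on all of $\mathcal G_j$.

A union bound over $j$ bounds the failure probability by $J(2\epsilon+o(1))\le\delta$. In case (b), $B$ has rank $d$ almost surely, so $\widehat P=P^*$ implies $\widehat X=X^*$. ∎
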